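# Linear Regions of Trained Networks: The Exponent Is the Number of Samples per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network can have exponentially many linear regions, yet at a random initialization the average number along a line is only proportional to the number of neurons. Hanin and Rolnick, who proved this, predicted that the count stays far below exponential after training. We determine when the prediction holds for networks trained to equilibrium with weight decay and a small amount of noise. For $m$ separated examples and $P$ hidden weights, the average number of regions along a unit segment is at most $\mathrm{poly}^{\,1+m/P}$, at every depth and for all labels. An overparameterized network therefore has polynomially many regions, however deep it is. The exponent is sharp up to a constant factor until the count reaches the maximum allowed by the architecture. As a consequence, there is a target that a small deep network learns from few samples and that a wider or deeper network, given the same samples, fails to learn. The main tool is a way to memorize a data set in which all but a few layers are almost free under weight decay.

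## 1 Introduction

A ReLU network cuts its input space into pieces and computes an affine function on each. The number of these *linear regions* is a standard measure of what depth can do. With $L$ hidden layers of width $w$, a line can meet about $w^L$ regions (Montúfar et al., 2014; Telgarsky, 2015), whereas one hidden layer with the same $N=wL$ neurons gives at most $N+1$.

Hanin and Rolnick (2019a) asked whether this capacity is ever used. They proved that at initialization the average count along a segment is of order $N$, and they observed that training changes it little. Their formula for the average applies to trained weights too. Turning it into a bound, however, requires control of the gradients of the neurons and of the densities of the biases. After training, either quantity could be exponential in the depth, so the question about trained networks remained open.

We answer it for training with weight decay, run to equilibrium. The deciding quantity turns out to be the ratio of the number of examples $m$ to $P=w^2L$, which is essentially the number of hidden weights.

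**Our Contributions.**

- For every separated data set and every depth, the trained network has on average at most $\mathrm{poly}^{\,k(1+m/P)}$ regions in a $k$-dimensional unit cube (Theorem 3). Nothing is assumed about the trained weights. Bounds on the volume of the region boundaries and on the distance to them follow (Corollary 4).
- A matching lower bound holds along a line, for random samples from a sawtooth (Theorem 5 and Corollary 6).
- Adding parameters can destroy the benefit of depth. A sawtooth with $e^{\Theta(j)}$ teeth is learned from $O(j^2)$ samples by a network of constant width and depth $O(j)$. It is no longer learned once the network is enlarged so that $P\ge m$ (Corollary 7).

Our model of training is an idealization. We study the stationary law of noisy gradient descent, and near-minimizers of the training objective. We do not bound the time an optimizer needs to reach them.

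Section 2 explains the results informally and Section 4 states them. Appendix A outlines the main proof, and Appendices B–D give the details.

## 2 Informal Overview of Results

### 2.1 Overparameterized Networks

**Theorem 1 (informal).** *Let a ReLU network with $P\ge m$ be trained to equilibrium with weight decay. At any depth and for any labels, the average number of regions along a unit segment is polynomial in the size of the problem. So is the volume of the region boundaries in a unit cube. The average distance to the nearest boundary is at least inverse polynomial.*

The size of the problem includes $m$, $N$, the input dimension, and the reciprocals of the separation, the weight decay and the noise level. The degree of the polynomial is an absolute constant.

The reason lies in how weight decay prices a computation. Passing one number through a layer unchanged costs one unit of squared norm, so a deep network pays about $L$ just to connect its input to its output. What it spends beyond $L$ controls the logarithm of the product of its layer norms. That product, together with the noise in the biases, controls the number of regions. It is therefore enough to find *one* network that fits the data with a logarithmic surcharge.

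The usual memorization schemes do not qualify, because they carry both the input and a running answer through the layers and so pay a surcharge in each. We carry a single number. The first few layers turn the input into an integer key. A long middle section, whose matrices have Frobenius norm almost exactly one, writes the label into remote digits of that number. The last few layers read it out.

### 2.2 More Examples than Parameters

When $m>P$, each weight in the middle section must hold about $m/P$ labels. Writing remains almost free, but reading becomes $m/P$ times as expensive. The resulting bound is sharp.

**Theorem 2 (informal).** *Let the weight decay $\lambda$ be polynomially small. For the worst data set, up to constant factors and an additive logarithm,*

$$\log \mathbb E\big[\#\{\text{regions along a segment}\}\big]\ \asymp\ \min\Big\{\frac mP\log\frac1\lambda,\ \ L\log w\Big\}.$$

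The second term is the limit set by the architecture. The first is the number of bits of training labels per parameter, since labels are fitted to a precision of about $\lambda$.

For the lower bound we sample a sawtooth. The trained network has no larger norm than a comparison network that computes the sawtooth. A counting argument shows that networks of this norm cannot fit the sample by accident, so the trained network must reproduce many of the teeth.

## 3 Related Work

Four lines of work bear on ours: (i) extremal region counts, (ii) average counts, (iii) weight decay in deep networks, and (iv) memorization.

For (i), see Montúfar et al. (2014), Telgarsky (2015) and Raghu et al. (2017). Milkert et al. (2023) obtain exponentially many regions during training by means of a special parametrization.

For (ii), Hanin and Rolnick (2019a,b) introduced the idea that random biases and bounded gradients limit the count. Proposition 11 below is a variant of it. Kogan et al. (2025) and Özkan and Hirsch (2026) give sharper formulas at initialization, and the latter study trained networks empirically. Closest to us, Patel and Montúfar (2025) bound a bias-smoothed density of region boundaries in terms of weight norms and representation cost. What we add is a bound on those norms that holds for all separated data and all depths, together with its sharpness.

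For (iii), the passage between a sum of squared norms and a product of norms appears in Neyshabur et al. (2015). Timor et al. (2023) and Jacot (2023) spread the norm over a chain of scalar layers to show that very deep minimizers have low rank. Proposition 9 uses that device.

For (iv), digit extraction goes back to Bartlett et al. (1998). Storing about $w^2$ values in two layers appears in Yun et al. (2019) and Daubechies et al. (2022). We take from Vardi et al. (2022) the plan of projecting to integer keys and storing a list of keys and labels for each bucket. The new ingredient is to do the storing inside a single channel, at essentially no cost in norm.

## 4 Formal Statement of Results

Let $\mathcal N$ be a fully connected network with input dimension $n$, with $L$ hidden layers of width $w$, and with parameter vector $\theta$:

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\mathrm{ReLU}(z_l),\qquad \mathcal N(x)=z_{L+1}\in\mathbb R .$$

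Put $N=wL$ and $P=w^2L$. The constants $c,C,w_0$ and those in $O(\cdot)$ are absolute. We assume throughout that $w\ge w_0$, with $w_0$ sufficiently large.

The *activation pattern* at $x$ is the set of hidden neurons with positive pre-activation. The inputs with a given pattern form a convex set on which $\mathcal N$ is affine. Let $R(K)$ be the number of patterns that occur in a set $K$. It bounds the number of linear regions meeting $K$. Let $\mathcal B_{\mathcal N}$ be the set where $\nabla\mathcal N$ is discontinuous.

The training objective, for $0<\lambda\le 1/2$, is

$$F(\theta)=\frac1m\sum_{a=1}^m \ell_a(\mathcal N(x_a))+\lambda\|\theta\|^2 .$$

We make two assumptions.

**A1:** The inputs $x_a$ lie in the unit ball and are at mutual distance at least $\delta\in(0,1]$.

**A2:** Each $\ell_a:\mathbb R\to[0,\infty)$ is 1-Lipschitz, and $\ell_a(t_a)\le\lambda$ for some $|t_a|\le1/\lambda$.

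Assumption A2 covers the logistic and hinge losses with arbitrary labels, and the absolute loss with arbitrary labels in $[-1,1]$. Set

$$Q=\frac{mnN}{\delta\lambda},\qquad \rho=1+\frac mP .$$

Let $F_*=\min F$. Call $\theta$ *$\Delta$-optimal* if $F(\theta)\le F_*+\lambda\Delta$. Let $\pi_\beta$ be the probability measure with density proportional to $e^{-\beta F}$. It is the stationary law of noisy gradient descent, $d\theta=-\nabla F\,dt+\sqrt{2/\beta}\,dB$.

**Theorem 3.** *Assume A1 and A2. Let $K\subset\mathbb R^n$ be any $k$-dimensional unit cube, where $1\le k\le n$.*

*(a) If $\beta\ge Q^7$ and $\theta\sim\pi_\beta$, then*
$$\mathbb E[R(K)]\le M^k,\qquad M:=\beta\,Q^{C\rho}.$$

*(b) Let $\theta$ be $\Delta$-optimal and let $0<\varepsilon<1$. There is a change of the biases alone that moves $\mathcal N$ by at most $\varepsilon$ at every input and after which*
$$R(K)\le \big(e^{\Delta/2}Q^{C\rho}/\varepsilon\big)^k .$$

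Part (b) applies to the output of any optimizer, with $\Delta$ measuring how far it is from the optimum. The change of biases cannot be omitted. If all labels are zero, a sawtooth network with tiny weights is $\Delta$-optimal for any given $\Delta>0$.

**Corollary 4.** *In the setting of Theorem 3(a), with $x$ uniform in $[0,1]^n$,*
$$\mathbb E\big[\mathrm{vol}_{n-1}(\mathcal B_{\mathcal N}\cap[0,1]^n)\big]\le 2nM,\qquad 
\mathbb E\big[\mathrm{distance}(x,\mathcal B_{\mathcal N})\big]\ge \frac1{8n^{3/2}M}.$$

For the lower bound, let $\tau(u)$ be the distance from $u$ to the nearest integer. The *sawtooth sample of frequency $\nu$* has $n=1$, independent uniform inputs $x_a\in[0,1/2]$, and losses $\ell_a(t)=|t-\tau(\nu x_a)|$.

**Theorem 5.** *Let $\lambda\le(mN)^{-40}$. Train on the sawtooth sample of frequency $\nu=w^j$, where $j$ is an integer with $1\le j\le L/4-1$. Each of the following holds with probability at least $0.99$ over the sample.*

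*(a) If $\nu\le\lambda^{-cm/P}$, every 1-optimal network has at least $\lambda\nu$ linear regions in $[0,1/2]$.*

*(b) If $\nu\ge1/\lambda$ and $m\ge CP\log\nu$, every 1-optimal network is within $3\lambda^{1/4}$ of $\tau(\nu x)$ on at least $98\%$ of $[0,1/2]$.*

**Corollary 6.** *Let $n=1$, $\delta=\lambda\le(mN)^{-40}$ and $\beta\ge\lambda^{-21}$. Put $\Phi=\min\{(m/P)\log(1/\lambda),\ L\log w\}$. Then*
$$c\,\Phi-C\log\beta\ \le\ \log\ \sup\ \mathbb E_{\pi_\beta}\big[R([0,1])\big]\ \le\ C\,\Phi+C\log\beta,$$
*where the supremum is over all data satisfying A1 and A2. The same holds with linear regions in place of patterns.*

**Corollary 7.** *Let $j$ be large, $\nu=w_0^{\,j}$, $m=\lceil Cj^2\rceil$ and $\lambda=m^{-80}$. With probability at least $0.98$ over the sawtooth sample, both of the following hold.*

*(a) Every 1-optimal network of width $w_0$ and depth $4j+4$ is within $3m^{-20}$ of the sawtooth on $98\%$ of $[0,1/2]$.*

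*(b) For any architecture with $N\le m\le P$, every 1-optimal network has mean absolute error at least $1/10$ on $[0,1/2]$.*

For comparison, a constant function achieves error $1/8$.

"Polynomial" cannot be improved to "linear in $N$" in Theorem 1. Take $m=P$ equally spaced points in $[0,1]$ with alternating labels, the hinge loss, $\lambda=m^{-3}$ and $L\ge C\log w$. Propositions 8 and 9 below give $F_*=O(\lambda L)$. Every 1-optimal network then classifies all the points correctly, and so has at least $wN-1$ regions.

## 5 Conclusions and Further Work

For networks trained to equilibrium with weight decay, the gap between possible and realized complexity has a simple cause. A network with enough parameters can memorize its data at a logarithmic surcharge, and weight decay will not pay for anything more elaborate. Exponentially many regions appear only when the examples far outnumber the parameters, and in that case they can be forced.

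Several questions remain. Our absolute constants are large, so the bounds describe growth rates and do not predict the counts seen in small experiments. Sharpness is proved for regression along a line. We do not know whether exact minimizers obey the bound with no perturbation of their biases. It also remains open which assumptions on the data give such a bound for gradient descent stopped at a finite time.

## A Outline of Proof of Theorem 3

Write
$$s_l=\|W_l\|_F,\qquad A_l=\prod_{i\le l}s_i,\qquad \bar A_l=\prod_{i>l}s_i .$$
A pre-activation in layer $l$ is $A_l$-Lipschitz in $x$. The output is $\bar A_l$-Lipschitz in each bias of layer $l$.

Call a network *$H$-bounded* if $\prod_l\max(1,s_l)\le H$ and $\|b_l\|\le H$ for all $l$. The first and main step is to memorize the data with such a network.

**Proposition 8.** *There is an absolute constant $C_1\ge16$ with the following property. Suppose that A1 and A2 hold and that*
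$$L\log w\ \ge\ C_1\,\rho\log Q. \tag{1}$$
*Then some $Q^{O(\rho)}$-bounded network $f$, of width at most $w$ and with at most $L/4$ weight matrices, satisfies $|f(x_a)-t_a|\le\lambda$ and $|f(x_a)|\le1/\lambda$ for all $a$.*

Since $Q\ge w$, condition (1) implies $L\ge16$. The second step passes from one good network to all nearly optimal ones.

**Proposition 9.** *Let $L\ge16$, $T\ge2$ and $H\ge\max(T,L)$. Suppose an $H$-bounded network $f$, of width at most $w$ and with at most $L/4$ weight matrices, has mean loss at most $2\lambda$ and satisfies $|f(x_a)|\le T$ for all $a$. Then*
$$F_*\le\lambda H^{12/L}(L+20+7\log_2T),$$
*and every $\Delta$-optimal $\theta$ has $A_{L+1}\le H^{22}e^{\Delta/2}$.*

The third step controls the partial products $A_l$ under $\pi_\beta$.

**Proposition 10.** *(i) If $\theta$ is $\Delta$-optimal with $\Delta<L^{-2}$, then $A_l\le e\max(1,A_{L+1})$ for all $l$.*

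*(ii) If A1 and A2 hold and $\beta\ge Q^7$, then $\theta\sim\pi_\beta$ is $(2L^2)^{-1}$-optimal with probability at least $1-2^{-N}$.*

The last step counts patterns. Order the hidden neurons layer by layer.

**Proposition 11.** *Fix the weights and let the biases be random. Suppose that each hidden bias, given the earlier ones, has a density whose supremum times $A_l$ is at most $\Lambda$, where $l$ is its layer and $\Lambda\ge1$. Then every $k$-dimensional unit cube $K$ satisfies*
$$\mathbb E[R(K)]\le e\,(2\sqrt k\,N\Lambda)^k .$$

## B Proof of Theorem 3

### B.1 Proof of Proposition 8

**Programs.** A *program* acts on ten real registers. A register $r$ is held by the two neurons $\mathrm{ReLU}(\pm r)$. Put $B=\lfloor w/2\rfloor$. An *instruction* replaces one register $r$ by one of the following:

- an affine combination of the registers, with coefficients at most $w$ and constant term at most $Q^{O(1)}$ in absolute value;
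- $\mathrm{ReLU}(r)$;
- $\tau(Br)$, provided that $r\in[0,1/2]$.

On $[0,1/2]$ we have
$$\tau(Br)=B\,\mathrm{ReLU}(r)+2B\sum_{i=1}^{B-1}(-1)^i\,\mathrm{ReLU}\Big(r-\frac i{2B}\Big). \tag{2}$$
So each instruction takes at most two layers of width $w$, and their matrices have Frobenius norm at most $w^2$.

Multiplying by a constant of size $Q^{O(1)}$ takes $O(\log_wQ)$ instructions. So does computing $\tau(r)$ for $0\le r\le Q^{O(1)}$. Indeed, divide $r$ by a power $B^i$ that brings this range into $[0,1/2]$, and apply the third instruction $i$ times, using $\tau(B\tau(u))=\tau(Bu)$.

**Step 1: integer keys.** Let $u$ be uniform in $[-1,1]^n$. For $a\ne a'$, some coordinate of $x_a-x_{a'}$ has size at least $\delta/\sqrt n$. Hence $\langle u,x_a-x_{a'}\rangle$ has density at most $\sqrt n/(2\delta)$. By a union bound we may fix $u$ so that all these differences have size at least $\delta/(m^2\sqrt n)$. The first layer stores $\langle u,x\rangle$ in a register, using a matrix of norm at most $\sqrt{2n}$.

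For $\zeta\in[0,1)$, the numbers
$$c_a=2m^2\sqrt n\,\delta^{-1}\big(\langle u,x_a\rangle+\sqrt n\big)+1+\zeta$$
are at least $2$ apart and lie in $[1,Q^2-1]$. Let $\eta=1/(4m)$. Fix $\zeta$ so that no interval $(c_a,c_a+\eta)$ contains a multiple of $1/2$. This is possible because the excluded values of $\zeta$ have measure at most $2m\eta=1/2$.

Then $\sigma_a=(\tau(c_a+\eta)-\tau(c_a))/\eta$ equals $\pm1$, and
$$k_a=c_a-\sigma_a\tau(c_a)$$
is an integer nearest to $c_a$. The product in this formula is computed by
$$\sigma\tau=\mathrm{ReLU}\big(\tau+\tfrac{\sigma-1}2\big)-\mathrm{ReLU}\big(\tau-\tfrac{\sigma+1}2\big),\qquad \sigma=\pm1,\quad \tau\in[0,\tfrac12].$$
Thus $O(\log_wQ)$ instructions produce distinct *keys* $k_a\in\{1,\dots,V\}$, where $V=\lceil Q^2\rceil$.

**Step 2: records.** Since $V\ge\lambda^{-2}$, there are integers $v_a\in\{0,\dots,V\}$ with
$$\big|\lambda^{-1}(2v_a/V-1)-t_a\big|\le\lambda .$$
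Let $q=\lfloor(w-1)/4\rfloor$, so that $q^2\lfloor L/16\rfloor\ge P/800$. Sort the examples by key. Split them into at most $q^2\lfloor L/16\rfloor$ consecutive *groups*, each of size at most $d=\lceil800m/P\rceil=O(\rho)$.

The *record* of a group is the number
$$D=\sum_{i=1}^{2d}d_i\,(4V)^{-i},$$
where $d_{2i-1}$ and $d_{2i}$ are the key $k_a$ and the value $v_a$ of its $i$th member. Unused digits are zero. All digits are at most $V$, so $D$ and all its shifted tails lie in $[0,1/2)$.

**Step 3: writing.** Put $\gamma=Q^{-4}$. We build layers that take each key $k_a$ to $k_a+\gamma^3D$, where $D$ is the record of its group. They form at most $\lfloor L/16\rfloor$ *blocks* of two layers each. A block handles up to $q^2$ consecutive groups, arranged in order into at most $q$ rows of at most $q$ groups.

Fix a block. Let $\alpha_i$ and $\omega_i$ be the smallest and largest keys in row $i$. Define
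$$I_i(c)=2\big[\mathrm{ReLU}(c-\alpha_i+\tfrac12)-\mathrm{ReLU}(c-\alpha_i)-\mathrm{ReLU}(c-\omega_i)+\mathrm{ReLU}(c-\omega_i-\tfrac12)\big].$$
This function equals $1$ on $[\alpha_i,\omega_i]$. It vanishes within distance $1/2$ of every key outside row $i$.

Let the $j$th group of row $i$ have smallest key $\alpha_{ij}$ and record $D_{ij}$, and put $D_{i0}=0$. Set
$$e_{ij}=\alpha_{ij}-\tfrac12,\qquad e'_{ij}=e_{ij}+D_{ij}-D_{i,j-1}.$$
Both numbers lie in $(\alpha_{ij}-1,\alpha_{ij})$. For an absent group, set both to zero. Define
$$\Psi(c)=\sum_{j=1}^q\Big[\mathrm{ReLU}\Big(c-\sum_ie_{ij}I_i(c)\Big)-\mathrm{ReLU}\Big(c-\sum_ie'_{ij}I_i(c)\Big)\Big].$$

Suppose $c$ is a key in group $(i,j_0)$. The $j$th bracket is then $D_{ij}-D_{i,j-1}$ for $j\le j_0$ and zero for $j>j_0$, so $\Psi(c)=D_{ij_0}$. If instead $c$ is within $1/2$ of a key outside the block, then all $I_i(c)$ vanish and $\Psi(c)=0$. Composing the maps $c\mapsto c+\gamma^3\Psi(c)$ over all blocks therefore has the required effect.

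We implement one such map as follows.

- The first layer holds the positive number $c$ in one neuron. It also holds the at most $4q$ ReLUs in the $I_i$, each multiplied by $\gamma$.
- The second layer holds $c$ and the $2q$ ReLUs in $\Psi$, each multiplied by $\gamma^2$.
- The layer that follows obtains $c+\gamma^3\Psi(c)$ with weight $1$ on $c$ and weights $\pm\gamma$ on the other neurons.

Each matrix in the blocks then has one entry equal to $1$, and all its other entries have size at most $2\gamma V$. As $Q\ge2wL$, its squared Frobenius norm is at most
$$1+4w^2\gamma^2V^2\le1+1/L .$$
The product of these norms over all blocks is therefore at most $2$. Each bias has size at most $1$.

**Step 4: reading.** From $c=k_a+\gamma^3D$, a program computes $k_a=c-\tau(c)$ and $r=\gamma^{-3}\tau(c)=D$. Because the tails of $D$ lie in $[0,1/2)$, the next digit is $4Vr-\tau(4Vr)$ and the next tail is $\tau(4Vr)$. The program extracts the $2d$ digits in turn and accumulates
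$$\sum_{i=1}^d\mathrm{ReLU}\big(d_{2i}-V\,|k_a-d_{2i-1}|\big)=v_a .$$
It outputs $f(x_a)=\lambda^{-1}(2v_a/V-1)$.

**Accounting.** Steps 1 and 4 use $O(\rho\log_wQ)$ instructions. They contribute a factor $w^{O(\rho\log_wQ)}=Q^{O(\rho)}$ to the product of norms, and all biases are $Q^{O(1)}$. The number of matrices is at most $L/8+O(\rho\log_wQ)$. By (1), this is at most $L/4$ when $C_1$ is large. $\square$

### B.2 Proof of Proposition 9

Let $f$ have $L_1\le L/4$ matrices. Put
$$g=H^{6/L},\qquad J=\min\big(\lceil\log_2T\rceil,\ \lfloor L/4\rfloor\big).$$
We build a network with $L$ hidden layers that agrees with $f$ on the data. All parameters not mentioned are zero.

*Layers $1,\dots,L_1$.* Replace the output of $f$ by a hidden neuron computing $y=(f/T+1)/2$, which is nonnegative on the data. The network remains $H$-bounded. Divide each $W_l$ by $\max(1,s_l)$, and divide $W_1$ by a further factor $H\sqrt L$. Divide each $b_l$ by the product of the divisors used up to layer $l$.

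By homogeneity, the last neuron now outputs $\kappa y$, where $1\le1/\kappa\le H^3$. Each matrix has norm at most $1$, and the squared norms of the biases sum to at most $1$.

*Layers $L_1+1,\dots,L-J$.* There are at least $L/2$ of these. Use one neuron in each, with equal weights whose product is $1/\kappa$. Each weight is at most $g$, and the last neuron outputs $y$.

*Remaining layers.* Layer $L-J+1$ computes $\mathrm{ReLU}(\pm(2y-1))$, at a cost of $10$ in squared norm. Each of the last $J$ matrices multiplies these two values by $T^{1/J}$, and the final one also takes their difference. The output is $T(2y-1)=f$. We have $T^{1/J}\le2g$, because either $J\ge\log_2T$ or $J\ge L/6$.

The total squared norm is at most
$$g^2(L-J)+11+8g^2J\ \le\ g^2(L+18+7\log_2T).$$
Adding the loss gives the bound on $F_*$.

A $\Delta$-optimal $\theta$ therefore has $\|\theta\|^2\le g^2(L+1+E)$, where $E=19+7\log_2T+\Delta$. By the AM–GM inequality,
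$$A_{L+1}\le\Big(\frac{\|\theta\|^2}{L+1}\Big)^{(L+1)/2}\le g^{L+1}e^{E/2}\le H^{12}\cdot H^{4}\cdot H^{6}\cdot e^{\Delta/2}.\qquad\square$$

### B.3 Proof of Proposition 10

(i) Suppose that $A_l>e\max(1,A_{L+1})$ for some $l\le L$. Then $s_i>1+1/L$ for some $i\le l$, and $s_j<1$ for some $j>l$. Divide $W_i$ and $b_i,\dots,b_{j-1}$ by $\sqrt{s_i}$, and multiply $W_j$ by $\sqrt{s_i}$. The function is unchanged and no bias grows. The squared norm of the weights falls by
$$s_i^2+s_j^2-s_i-s_is_j^2=(s_i-1)(s_i-s_j^2)>L^{-2}.$$
This contradicts $\Delta$-optimality.

(ii) Put $\epsilon=\lambda/(2L^2)\ge Q^{-2}$, and let $p\le Q^2$ be the dimension of $\theta$. By A2 we have $F_*\le F(0)\le2/\lambda$, so a minimizer has norm at most $Q$. On the ball of radius $Q+1$, the function $F$ is $Q^{O(L)}$-Lipschitz. Hence $F\le F_*+\epsilon/2$ on a cube of side $Q^{-O(L)}$, and
$$\int e^{-\beta F}\ \ge\ e^{-\beta(F_*+\epsilon/2)}\,Q^{-O(pL)} .$$
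On the other hand, $F/\lambda\ge\|\theta\|^2$ gives
$$\int_{F>F_*+\epsilon}e^{-\beta F}\ \le\ e^{-(\beta-1/\lambda)(F_*+\epsilon)}\int e^{-\|\theta\|^2}\ \le\ e^{-\beta(F_*+\epsilon)+O(Q^2)} .$$
The ratio is at most $\exp(-\beta\epsilon/2+O(Q^4))$. Since $\beta\epsilon\ge Q^5$ and $Q\ge N\ge w_0$, this is at most $2^{-N}$. $\square$

### B.4 Proof of Proposition 11

Consider a ball with center $x_0$ and radius $r=1/(2N\Lambda)$. Call a neuron $z$ in layer $l$ *undecided* if $|z(x_0)|\le rA_l$. Every other neuron has constant sign on the ball. So the ball meets at most $2^X$ patterns, where $X$ is the number of undecided neurons.

The quantity $z(x_0)-b_z$ is determined by the earlier biases. Given these, $z$ is undecided with probability at most $2r\Lambda=1/N$. Conditioning on one neuron at a time gives
$$\mathbb E[2^X]\le(1+1/N)^N\le e .$$
Finally, $K$ is covered by $\lceil\sqrt k/(2r)\rceil^k\le(2\sqrt k\,N\Lambda)^k$ such balls. $\square$

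### B.5 Completion of the Proof

Suppose first that (1) fails. On a $k$-dimensional affine space, $w$ affine functions produce at most $\sum_{i\le k}\binom wi\le(w+1)^k$ patterns. Applying this layer by layer gives, for every $\theta$,
$$R(K)\le(w+1)^{kL}\le Q^{2C_1\rho k}.$$
Both parts of the theorem follow.

Now assume (1). The network of Proposition 8 has mean loss at most $2\lambda$. Proposition 9 with $T=1/\lambda$ therefore gives a number $G=Q^{O(\rho)}$ such that every $\Delta$-optimal $\theta$ has $A_{L+1}\le Ge^{\Delta/2}$.

*Part (b).* Add to each hidden bias in layer $l$ an independent uniform variable on $[-\varepsilon/(N\bar A_l),\,\varepsilon/(N\bar A_l)]$. If some $s_l$ vanishes, first replace it by a sufficiently small positive number; only upper bounds on the norms are used. The output moves by at most $\varepsilon$. Proposition 11 applies with $\Lambda=NGe^{\Delta/2}/\varepsilon$, and some outcome has at most the average number of patterns.

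*Part (a).* We first bound a one-dimensional density. Let $\varphi(b)\propto e^{-U(b)-\kappa b^2}$, where $U$ is $S$-Lipschitz. Integration by parts gives $\mathbb E[b\,(U'(b)+2\kappa b)]=1$. Hence $2\kappa(\mathbb E|b|)^2\le1+S\,\mathbb E|b|$, and so $\mathbb E|b|\le S/(2\kappa)+(2\kappa)^{-1/2}$. It follows that
$$\sup\varphi\le\tfrac12\int|\varphi'|\le\tfrac S2+\kappa\,\mathbb E|b|\le S+\sqrt\kappa . \tag{3}$$

Under $\pi_\beta$, condition on the weights and on the biases that precede a given bias in layer $l$, and integrate out the later biases. The mean loss is $\bar A_l$-Lipschitz in the given bias, whatever the other biases are. Its conditional density therefore has the form above, with $S=\beta\bar A_l$ and $\kappa=\beta\lambda$.

Let $\mathcal G$ be the event that $A_{L+1}\le2G$ and $A_l\le6G$ for all $l$. It depends only on the weights, and by Proposition 10 it has probability at least $1-2^{-N}$. On $\mathcal G$, inequality (3) shows that $A_l$ times the supremum of the density is at most
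$$\beta A_{L+1}+\sqrt{\beta\lambda}\,A_l\le8\beta G .$$
Off $\mathcal G$ we use $R(K)\le2^N$. Proposition 11 now gives
$$\mathbb E[R(K)]\le1+e\,(16\sqrt k\,N\beta G)^k\le\big(\beta Q^{C\rho}\big)^k.\qquad\square$$

## C Proof of Theorem 5

Part (a) is trivial if $\nu<1/\lambda$, so assume $\nu\ge1/\lambda$. Then $j\ge40$, and in particular $L\ge16$. Put $\varepsilon=\lambda^{1/4}$, and let $\mu$ be the uniform probability measure on $[0,1/2]$.

**Nearly optimal networks fit the sample.** Composing (2) with itself $j$ times, with $B=w$, computes $\tau(\nu x)$. This uses $j+1\le L/4$ matrices, each of norm at most $2w^2$, so the network is $\nu^6$-bounded. Apply Proposition 9 with $H=\nu^6$ and $T=2$. Since $H^{12/L}\le w^{18}$, every 1-optimal $\theta$ satisfies
$$A_{L+1}\le G:=\nu^{133},\qquad F(\theta)\le\lambda N^{19}\le\varepsilon^2 .$$
By Markov's inequality, $|\mathcal N(x_a)-\tau(\nu x_a)|\le\varepsilon$ for at least $(1-\varepsilon)m$ examples. As $\mathcal N$ is $G$-Lipschitz, it follows that $|\mathcal N(0)|\le G+1$.

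**There are few such functions.** We claim that the networks with $A_{L+1}\le G$ and $|\mathcal N(0)|\le G+1$ admit an $\varepsilon$-net $\mathcal F$ of size $\nu^{O(P)}$ in the uniform norm on $[0,1/2]$.

Let $\phi_c(u)=\mathrm{ReLU}(c+u)-\mathrm{ReLU}(c)$, applied coordinatewise. It vanishes at $u=0$ and is 1-Lipschitz in each of $u$ and $c$. Suppose no matrix is zero, and put $u_l=(h_l(x)-h_l(0))/A_l$. Then
$$u_0=x,\qquad u_l=\phi_{c_l}(\widetilde W_lu_{l-1}),\qquad \mathcal N(x)=\mathcal N(0)+G\,\widetilde W_{L+1}u_L,$$
where $\widetilde W_l=W_l/s_l$ and $c_l=z_l(0)/A_l$ for $l\le L$, and $\widetilde W_{L+1}=A_LW_{L+1}/G$.

All $\widetilde W_l$ have norm at most $1$, so $\|\widetilde W_lu_{l-1}\|\le1$. We may therefore clip the entries of $c_l$ to $[-1,1]$ without changing $u_l$. If some matrix is zero, then $\mathcal N$ is constant and also has this form.

This description has at most $4P$ coordinates, each of size at most $G+1$. If two such descriptions differ by at most $\varepsilon'$ in every coordinate, the distance between their vectors $u_l$ grows by at most $2w\varepsilon'$ per layer. The two functions then differ by at most $5GN\varepsilon'$. Choose one description from each occupied cell of a grid of mesh $\varepsilon/(5GN)$. Since $N$ and $1/\varepsilon$ are at most $\nu$, this proves the claim.

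For $f\in\mathcal F$, let $E_f=\{x:|f(x)-\tau(\nu x)|\le2\varepsilon\}$. If $f$ approximates a 1-optimal $\mathcal N$, then $E_f$ contains at least $(1-\varepsilon)m$ examples, and $|\mathcal N(x)-\tau(\nu x)|\le3\varepsilon$ on $E_f$.

**Part (b).** Suppose $m\ge CP\log\nu$. By Hoeffding's inequality and a union bound over $\mathcal F$, with probability at least $0.99$ every $E_f$ has empirical measure within $0.01$ of $\mu(E_f)$. The approximating $f$ then has $\mu(E_f)\ge0.99-\varepsilon\ge0.98$.

**Part (a).** A fixed set of measure at most $\lambda^{1/8}$ contains at least half of the examples with probability at most $2^m\lambda^{m/16}\le\lambda^{m/32}$. If $\nu\le\lambda^{-cm/P}$ with $c$ small, then $|\mathcal F|\le\lambda^{-m/64}$. So with probability at least $0.99$, every 1-optimal network satisfies
$$\mu\{x:|\mathcal N(x)-\tau(\nu x)|\le3\varepsilon\}\ \ge\ \lambda^{1/8}. \tag{4}$$

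Suppose $\mathcal N$ has $r$ linear regions in $[0,1/2]$. Consider one of them, of length $\ell$.

- If its slope has size at least $\nu/2$, it meets the set in (4) in length at most $2/\nu$.
- Otherwise, $\mathcal N(x)-\tau(\nu x)$ has slope of size at least $\nu/2$ on each of the at most $2\nu\ell+2$ pieces of the sawtooth that the region meets. The region then meets the set in length at most $(2\nu\ell+2)\cdot12\varepsilon/\nu$.

Summing over the regions, the left side of (4) is at most $24\varepsilon+4r/\nu$. Hence
$$r\ \ge\ \tfrac\nu4\big(\lambda^{1/8}-24\lambda^{1/4}\big)\ \ge\ \lambda\nu.\qquad\square$$

## D Proofs of the Corollaries

**Corollary 4.** Up to a null set, $\mathcal B_{\mathcal N}$ is a finite union of pieces of hyperplanes. The volume of such a piece is at most the sum of the volumes of its $n$ coordinate projections. On almost every axis-parallel unit segment $I$ in the cube, each point of $\mathcal B_{\mathcal N}$ is an endpoint of one of the $R(I)$ intervals of constant pattern. Integrating over these segments and using Theorem 3(a) with $k=1$ gives the first bound.

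For the second, let $\epsilon=1/(4nM)$, and let $e_1,\dots,e_n$ be the coordinate vectors. On the segment through $x$ in direction $e_i$, the point $x$ is within $\epsilon$ of an end of its interval with probability at most $2\epsilon M$. So with probability at least $1/2$, all the points $x\pm\epsilon e_i$ have the same pattern as $x$. By convexity, $\mathcal N$ is then affine on the ball of radius $\epsilon/\sqrt n$ around $x$. $\square$

**Corollary 6.** Here $Q\le\lambda^{-3}$, so $\beta\ge Q^7$. The upper bound follows from Theorem 3(a) and from $R([0,1])\le(w+1)^L$.

For the lower bound, take
$$j=\Big\lfloor\min\big\{L/4-1,\ c\,(m/P)\log_w(1/\lambda)\big\}\Big\rfloor,$$
with $c$ as in Theorem 5. If $j<1$, then $\Phi=O(\log w)$ and there is nothing to prove. Otherwise, a sawtooth sample is $\lambda$-separated with probability at least $1-2m^2\lambda$. Some sample therefore satisfies both A1 and the conclusion of Theorem 5(a). By Proposition 10(ii), the average number of linear regions for this sample is at least $\lambda w^j/2$. Its logarithm is at least $\min(c,1/4)\,\Phi-O(\log\beta)$. $\square$

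**Corollary 7.** Part (a) is Theorem 5(b), since $P\log\nu=O(j^2)$.

For part (b), the sample is $\lambda$-separated with probability at least $0.99$. Then $\rho\le2$ and $Q=j^{O(1)}$. By Theorem 3(b), every 1-optimal network is uniformly within $0.01$ of a function with $j^{O(1)}$ linear pieces on $[0,1]$. That function is affine on all but $j^{O(1)}$ of the $\lfloor\nu/2\rfloor$ full periods of the sawtooth in $[0,1/2]$.

On a full period, an affine function has mean absolute error at least $1/8$. Indeed, averaging it with its reflection about the midpoint gives a constant with no larger error, and the best constant has error $1/8$. The error of the network is thus at least $1/8-0.01-o(1)$, which exceeds $1/10$ for large $j$. $\square$
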